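\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\bk}{\mathbf k}
\newcommand{\bv}{\mathbf v}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\bn}{\mathbf n}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{When is a flexible root rigid?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the rigid and the flexible artificial root of Ancona, Bressan and Chiri, in soil of positive hardness $h$ without obstacles. The two models coincide exactly as long as $\alpha\,h(\mathrm{tip})\,|\gamma_{ss}|\le h(\gamma)$ along the root $\gamma$, where $\alpha$ weighs the cost of penetration. If a configuration violates this bound, its penetration speed is zero once $h$ is multiplied by a large enough constant. In homogeneous soil a violation persists forever. If moreover the bending energy stays bounded, and the curvature far from the base stays uniformly below $1/\alpha$, then the root converges to a curve containing a half-turn: an arc of curvature $1/\alpha$ and length $\pi\alpha$. A construction with a small control shows that the constant $\pi$ is sharp.
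\end{abstract}

\section{Introduction}

An artificial root advances through the soil by adding material at its tip, and is steered by bending the tip. Ancona, Bressan and Chiri \cite{ACB} proposed two models for this device. In the \emph{rigid} model, material stays where it was deposited. In the \emph{flexible} model, the body deforms so as to minimize, at each instant, the sum of three costs: for bending, for sweeping the soil sideways, and for penetrating it with the tip. The last two are proportional to the hardness $h$ of the soil, and the third carries a weight $\alpha>0$.

In \cite{ACB} the two models are presented as alternatives, and the analysis concerns the existence of solutions. Here we ask how they are related. \emph{When do they produce the same root? And once a flexible root starts to deform, can it come back to rest?} We work in $\R^3$ without obstacles, so that only the soil resists the motion. Call a curve $\gamma$ with tip $P$ \emph{safe} if
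\begin{equation}\label{safe}
\alpha\,h(P)\,|\gamma''(s)|~\le~h(\gamma(s))\qquad\hbox{for a.e. }s,
\end{equation}
and \emph{overloaded} otherwise. Our answers are as follows.

\begin{itemize}
\item[\bf (I)] The flexible root coincides with the rigid one precisely as long as the latter is safe. In homogeneous soil, a root that is overloaded once remains overloaded forever (Theorem~\ref{t:rigid}).

\item[\bf (II)] Hardening the soil does not make an overloaded root rigid. If $h$ is replaced by $Nh$, with $N$ large depending on the configuration, the penetration speed is exactly $0$ (Theorem~\ref{t:stall}). For a rigid root it is always $1$.

\item[\bf (III)] In homogeneous soil, consider a root whose bending energy stays bounded and whose curvature far from the base stays uniformly below $1/\alpha$. It converges to a final shape. If it was ever overloaded, this shape contains an arc of curvature $1/\alpha$ and length $\pi\alpha$ (Theorem~\ref{t:half}). For a planar root this arc is a semicircle.

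\item[\bf (IV)] The constant $\pi$ in {\bf (III)} is sharp. For every $\Theta>\pi$ there is an overloaded planar root, steered by a small and decaying control, that converges exponentially to a curve whose only arc of curvature $1/\alpha$ has length $\Theta\alpha$ (Theorem~\ref{t:sharp}).
\end{itemize}

The main results are {\bf (III)} and {\bf (IV)}. They hold for every value of the constant hardness, and {\bf (III)} needs no smallness assumption. As a consequence, an arbitrarily small overload in a bend of angle less than $\pi$ eventually changes the curvature of an unsteered root by a definite amount, or makes its bending energy unbounded (Corollary~\ref{c:unstable}).

\medskip
The instantaneous minimization principle comes from the models of stems and vines in \cite{BP,BPS}, which have no soil terms. The balance behind \eqref{safe}, thrust times curvature against lateral resistance, is familiar in mechanics. Buckling against friction has long been studied for pipelines \cite{Hobbs}. Horv\'ath, Sipos and V\'arkonyi \cite{HSV} treat a growing elastica with friction, by semi-analytical and numerical methods. Slepukhin and Hallatschek \cite{SH} consider growing viscous and viscoelastic beams with pinned ends and no friction. We know of no earlier comparison of the two models in \cite{ACB}, and of no result on the long time behavior of the flexible one.

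Two ideas are borrowed from other subjects. Our Lyapunov functional, length plus area, is a localized version of the $L^1$TV or flat norm functional \cite{CE,MV}. The angle $\pi$ already appears there, as a bound on the circular arcs of planar minimizers; see \cite{Allard} and the summary in \cite{VV}. The proof of {\bf (IV)} controls a quotient backward in time, in the spirit of logarithmic convexity \cite{AN}.

\medskip
Section~\ref{s:model} recalls the two models. Statements {\bf (I)} and {\bf (II)} are proved in Section~\ref{s:threshold}, statement {\bf (III)} in Section~\ref{s:long}, and statement {\bf (IV)} in Section~\ref{s:construction}.

\section{Two models of a growing root}\label{s:model}

Throughout, the hardness $h:\R^3\to\,]0,\infty[$ is locally Lipschitz. We write $\|\cdot\|$ for the $L^2$ norm, $s\wedge t=\min\{s,t\}$ and $s\vee t=\max\{s,t\}$.

\subsection{The instantaneous problem}

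A \emph{configuration} of length $L$ is a curve $\gamma\in H^2([0,L];\R^3)$ with $\gamma(0)=0$ and $|\gamma'|=1$. Its tangent is $\bk=\gamma'$. A field of angular velocities $\omega\in L^2([0,L];\R^3)$ produces the rotation rate and the velocity
\begin{equation}\label{Wv}
W(s)\doteq\int_0^s\omega\,d\sigma,\qquad \bv(s)\doteq\int_0^sW\times\bk\,d\sigma,\qquad\hbox{so that}\quad |\bv|\le L^{3/2}\|\omega\|.
\end{equation}
Split $\bv=a\bk+\bb$ with $\bb\perp\bk$. Since $\bv'\perp\bk$, we have
\begin{equation}\label{ar}
a'=\la\bk',\bb\ra,\qquad\qquad r\doteq-a(L)=-\int_0^L\la\bk',\bb\ra\,ds .
\end{equation}
The root grows at unit rate, so the velocity of its tip is $\bk(L)+\bv(L)$. The component $1-r$ of this vector along $\bk(L)$ is the \emph{penetration speed}. With this notation, the cost in \cite[(2.20)]{ACB} is
\begin{equation}\label{J}
J(\omega)=\|\omega\|^2+\int_0^Lh(\gamma)\,|\bb|\,ds+p\,(1-r)_+\,,\qquad\quad p\doteq\alpha\,h(\gamma(L)).
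\end{equation}
The last two terms are convex, continuous and nonnegative, hence $J$ has a unique minimizer. From now on $\omega,W,\bv,a,\bb,r$ refer to this minimizer, and a tilde marks the quantities generated by any other field $\tilde\omega$.

The minimizer, extended by zero, depends continuously in $L^2$ on $L$ and on $\gamma\in C^1$. Indeed, $J$ is uniformly convex, and its last two terms vary continuously with these data, uniformly on bounded sets.

\subsection{Flexible and rigid growth}

Fix an initial configuration $\bar\gamma$ of length $t_0>0$, and a control $\bu(t,x,\mathbf e)\in\R^3$ which is bounded, measurable in $t$, and uniformly Lipschitz in $(x,\mathbf e)$. We use the evolution equations in the integral form \cite[(4.12)]{ACB}.

\begin{definition}
A \emph{flexible root} is a family of configurations $\gamma(t,\cdot)$ of length $t\ge t_0$ whose tangents, extended by $\bk(t,s)=\bk(t,t)$ for $s>t$, are continuous in $(t,s)$ and satisfy
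\begin{equation}\label{evol}
\bk(t,s)=\bar\gamma'(s\wedge t_0)+\int_{t_0}^t\Big(W(\tau,\tau\wedge s)+\mathbf 1_{\{\tau<s\}}\,\bu(\tau)\Big)\times\bk(\tau,s)\,d\tau .
\end{equation}
Here $W(\tau,\cdot)$ is generated by the minimizer of \eqref{J} for $\gamma(\tau,\cdot)$, and $\bu(\tau)$ stands for $\bu(\tau,\gamma(\tau,\tau),\bk(\tau,\tau))$.

The \emph{rigid root} is the $C^1$ curve $\Gamma$ which equals $\bar\gamma$ on $[0,t_0]$ and solves $\Gamma''=\bu(s,\Gamma,\Gamma')\times\Gamma'$ for $s>t_0$. Its configuration at time $t$ is $\Gamma|_{[0,t]}$.
\end{definition}

Existence is the subject of \cite[Theorem 4.2]{ACB}. We shall not use that result: our statements either apply to every solution or construct one directly.

For $s<t$, equation \eqref{evol} gives $\gamma_t=\bv$ and $\partial_t\bk_s=\omega\times\bk+W\times\bk_s$. A point $s>t_0$ is born with curvature vector $\gamma_{ss}(s,s)=\bu(s)\times\bk(s,s)$. Therefore, for $t_0\le t'\le t$ and a.e.\ $s<t$,
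\begin{equation}\label{curv}
\Big|\,|\gamma_{ss}(t,s)|-|\gamma_{ss}(t'\vee s,s)|\,\Big|~\le~\int_{t'\vee s}^t|\omega(\tau,s)|\,d\tau .
\end{equation}

\section{The threshold for rigid growth}\label{s:threshold}

\subsection{Forces along the root}

The optimality conditions involve a load $\lambda$ at the tip, a soil reaction $f$, and a thrust $Q$.

\begin{lemma}\label{l:EL}
For every configuration one has $0\le r\le1$. Moreover, there exist $\lambda\in[0,p]$, with $\lambda=p$ if $r<1$, and a measurable field $f\perp\bk$, with $|f|\le h(\gamma)$, such that
\begin{align}
2\int_0^L\la\omega,\tilde\omega\ra\,ds&=\lambda\tilde r+\int_0^L\la f,\tilde\bb\ra\,ds\qquad\hbox{for all }\tilde\omega,\label{EL}\\
2\|\omega\|^2+\int_0^Lh(\gamma)|\bb|\,ds&=\lambda r.\label{energy}
\end{align}
The field $Q$ defined by $Q'=f$, $Q(L)=\lambda\bk(L)$ satisfies
\begin{equation}\label{moment}
2\omega'=\bk\times Q,\qquad\omega(L)=0.
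\end{equation}
\end{lemma}

\begin{proof}
The terms in \eqref{J} are convex and continuous, so their subdifferentials add up. Hence $0\in\partial J(\omega)$ yields \eqref{EL}, with $\la f,\bb\ra=-h(\gamma)|\bb|$, with $\lambda=p$ if $r<1$, and with $\lambda=0$ if $r>1$. Taking $\tilde\omega=\omega$ we get \eqref{energy}. This identity excludes $r<0$. It also excludes $r>1$, which would force $\omega=0$.

Integrating by parts, the right hand side of \eqref{EL} equals $\int\la Q,-\tilde\bv'\ra\,ds=-\int\la\tilde W,\bk\times Q\ra\,ds$. Thus $2\omega(s)=-\int_s^L\bk\times Q\,d\sigma$, which is \eqref{moment}.
\end{proof}

We measure the overload of a configuration by
$$\Delta\doteq\int_0^L\big(p\,|\gamma''|-h(\gamma)\big)_+\,ds .$$

\begin{lemma}\label{l:safe}
One has $\omega=0$ if and only if $\gamma$ is safe. In all cases,
\begin{equation}\label{calm}
\|\omega\|\le\tfrac12L^{3/2}\Delta .
\end{equation}
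\end{lemma}

\begin{proof}
By \eqref{energy}, \eqref{ar} and \eqref{Wv},
$$2\|\omega\|^2\le\int_0^L\big(p|\bk'|-h(\gamma)\big)|\bb|\,ds\le\Delta\,L^{3/2}\|\omega\|.$$
This proves \eqref{calm}, and shows that $\omega=0$ when $\gamma$ is safe. Conversely, if $\omega=0$ then $r=0$, $\lambda=p$, and
\begin{equation}\label{string}
\bk\times Q=0,\qquad Q'\perp\bk,\qquad|Q'|\le h(\gamma),\qquad|Q(L)|=p.
\end{equation}
The first condition gives $Q=q\bk$ for a scalar function $q$, and the second gives $q'=0$. The last two then imply $p|\bk'|\le h(\gamma)$.
\end{proof}

\subsection{Comparing the two models}

\begin{theorem}\label{t:rigid}
\begin{itemize}
\item[(i)] If $\Gamma|_{[0,t]}$ is safe for every $t\in[t_0,T]$, then $\gamma(t,s)=\Gamma(s)$ is a flexible root on $[t_0,T]$, and it is the only one. Otherwise it is not a flexible root on $[t_0,T]$.
\item[(ii)] Let $h$ be constant. If a flexible root is overloaded at some time, then at every later time it is overloaded and $\omega\ne0$.
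\end{itemize}
\end{theorem}

\begin{proof}
{\bf 1.} The tangents $\Gamma'(t\wedge s)$ solve \eqref{evol} with $W=0$. By Lemma~\ref{l:safe}, a rigid root which is always safe is thus a flexible root. Conversely, if $\gamma(t,s)=\Gamma(s)$ is a flexible root, then $\bv=0$ for a.e.\ $t$, and $\omega=0$ by \eqref{energy}. So $\Delta(t)=0$ for a.e.\ $t$, and by continuity for all $t$.

\step2 Let the rigid root be safe up to time $T$, and let $\gamma$ be any flexible root. Set $y(t)=\int_{t_0}^t\|\omega(\tau)\|\,d\tau$. Gronwall's inequality applied to \eqref{evol} gives $|\bk(t,s)-\Gamma'(t\wedge s)|\le Cy(t)$. Hence the positions of the two roots, their controls, and their curvatures at birth differ by at most $Cy(t)$. By \eqref{curv},
$$\int_0^t\Big|\,|\gamma_{ss}(t,s)|-|\Gamma''(s)|\,\Big|\,ds\le Cy(t).$$
Since the rigid root has zero overload, it follows that $\Delta(t)\le Cy(t)$. By \eqref{calm} we obtain $\dot y\le Cy$. Therefore $y\equiv0$ and the two roots coincide.

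\step3 Let $h$ be constant and $t_0\le t'<t$. From \eqref{curv} and \eqref{calm} we get
$$\Delta(t')\le\Delta(t)+\alpha h\int_{t'}^t\|\omega(\tau)\|_{L^1}\,d\tau\le\Delta(t)+\tfrac12\alpha h\,t^2\int_{t'}^t\Delta(\tau)\,d\tau .$$
By Gronwall's inequality, $\Delta(t)=0$ implies $\Delta(t')=0$. This proves (ii).
\end{proof}

\begin{remark}
In homogeneous soil, with $\bar\gamma$ safe, the two models agree for all controls $|\bu|\le\kappa_0$ if and only if $\alpha\kappa_0\le1$. The weight $\alpha$ is thus the smallest turning radius compatible with rigid growth. In general soil the condition is nonlocal: an old bend can become overloaded when the tip enters a harder layer.
\end{remark}

\subsection{Very hard soil}

Condition \eqref{safe} does not change when $h$ is multiplied by a constant. The effect of violating it does.

\begin{theorem}\label{t:stall}
Let $\gamma$ be an overloaded configuration of length $L$. Then there exist $\delta,N_0>0$ such that the following holds in the soil of hardness $Nh$, for all $N\ge N_0$. Every configuration $\hat\gamma$ with length in $[L,L+\delta]$, and with $|\hat\gamma-\gamma|\le\delta$ on $[0,L]$, has penetration speed zero.
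\end{theorem}

\begin{proof}
Otherwise there are $N_n\to\infty$ and configurations $\gamma_n$, of lengths $L_n\to L$, which converge uniformly to $\gamma$ on $[0,L]$ and have $r_n<1$. The tangents $\bk_n$ converge to $\bk$ weakly in $L^2([0,L])$. The convergence is strong because $|\bk_n|=|\bk|=1$.

By Lemma~\ref{l:EL}, the fields $\hat Q_n=Q_n/N_n$ satisfy
$$\hat Q_n'\perp\bk_n,\qquad|\hat Q_n'|\le h(\gamma_n),\qquad|\hat Q_n(L_n)|=\alpha h(\gamma_n(L_n)).$$
Along a subsequence they converge uniformly on $[0,L]$ to a field $Q$, and their derivatives converge weakly. Comparison with $\tilde\omega=0$ gives $\|\omega_n\|^2\le CN_n$. Hence $\bk_n\times\hat Q_n=2\omega_n'/N_n\to0$ in distributions. The limit $Q$ satisfies \eqref{string}, so $\gamma$ is safe. This is a contradiction.
\end{proof}

In particular, for overloaded initial data and $N$ large, the tip can only move sideways during an initial time interval. Moreover, at a time when the rigid root is overloaded, flexible roots cannot converge to it as $N\to\infty$ both in position and in penetration speed.

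\section{Long time behavior in homogeneous soil}\label{s:long}

In the rest of the paper $h$ is constant. Taking $\alpha$ as the unit of length and of time replaces the pair $(\alpha,h)$ with $(1,\alpha^4h)$. In all lemmas and proofs we therefore assume $\alpha=1$. We also divide $\lambda,f,Q$ by $h$ and set $\ve=2/h$. This number is fixed, and need not be small. Lemma~\ref{l:EL} now gives $0\le\lambda\le1$, with $\lambda=1$ if $r<1$, and
\begin{gather}
\ve\omega'=\bk\times Q,\qquad Q'\perp\bk,\qquad|Q'|\le1,\qquad Q(L)=\lambda\bk(L),\label{N1}\\
\ve\|\omega\|^2+\|\bb\|_{L^1}\le r,\label{N2}\\
\ve\|\omega\|\,\|\tilde\omega\|\ge\lambda\tilde r-\|\tilde\bb\|_{L^1}\qquad\hbox{for all }\tilde\omega.\label{N3}
\end{gather}

\subsection{Preliminary estimates}

A root which deforms slowly transmits the load at its tip all the way to its base. The next lemma makes this precise, with constants independent of the length.

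\begin{lemma}\label{l:thrust}
Assume $L\ge1$, $\|\gamma''\|\le K$ and $\delta\doteq\sqrt L\,\|\omega\|\le1$. Then, for some $C=C(K,\ve)$,
$$\|\omega'\|\le C\delta^{1/2},\qquad\qquad\|Q-\lambda\bk\|_{L^\infty}\le C\delta^{1/4}.$$
\end{lemma}

\begin{proof}
Set $M=1+\|Q\|_{L^\infty}$ and $Z=\bk\times Q=\ve\omega'$. Then $|Z'|\le M|\bk'|+1$. By interpolation,
$$\|\omega'\|^2\le C\|\omega\|\big(\|\omega\|+\|\omega''\|\big)\le C\delta M.$$
On each unit interval the $H^1$ norm of $Z$ is at most $CM$. Hence
$$\|Z\|^2_{L^\infty}\le CM\|Z\|\le C\delta^{1/2}M^{3/2}.$$
The component of $Q$ normal to $\bk$ has length $|Z|$. The tangential component $q=\la Q,\bk\ra$ satisfies $q(L)=\lambda$ and $|q'|=|\la Q,\bk'\ra|\le|Z|\,|\bk'|$. Therefore
$$\|Q-\lambda\bk\|_{L^\infty}\le K\|Z\|+\|Z\|_{L^\infty}\le C\delta^{1/4}M^{3/4}.$$
In particular $M\le2+CM^{3/4}$. Thus $M\le C$, and both estimates follow.
\end{proof}

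Next we build a Lyapunov functional. Fix $S>0$, $c\in\,]0,1[$, and a unit speed curve $g$ with
\begin{equation}\label{g}
g(0)=0,\qquad|g''|\le1\ \hbox{ on }[0,\infty[\,,\qquad|g''|\le1-c\ \hbox{ on }[S,\infty[\,.
\end{equation}
Consider configurations of length at least $S+3$ such that
\begin{equation}\label{near}
\|\gamma-g\|_{C^1([0,S+3])}\le\eta\le\eta_0,
\end{equation}
where $\eta_0>0$ is a small constant depending only on $c$.

For $\sigma\in[0,S+2]$, the function $s\mapsto\la\gamma(s)-g(\sigma),g'(\sigma)\ra$ has derivative at least $1/2$ on $[(\sigma-\frac14)_+,\,\sigma+\frac14]$. It is nonpositive at the left endpoint and positive at the right one. Call $\xi(\sigma)$ its unique zero. Then $\xi$ is Lipschitz continuous and $\xi(0)=0$. Define
$$U(\sigma)\doteq\gamma(\xi(\sigma))-g(\sigma),\qquad\rho\doteq|U|,\qquad j\doteq1-\la g'',U\ra,$$
and let $\beta$ be the angle between $g'(\sigma)$ and $\bk(\xi(\sigma))$. The quantities $\xi-\sigma$, $\rho$ and $\beta$ are $O(\eta)$. Differentiating the identity $\la U,g'\ra=0$, and setting $D\doteq\xi_\sigma|\sin\beta|$, we find
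\begin{equation}\label{geom}
\xi_\sigma=\frac j{\cos\beta}=\sqrt{j^2+D^2},\qquad|\rho_\sigma|\le D,\qquad|U_\sigma|\le D+\rho .
\end{equation}

Let $\chi(\sigma)=\min\{1,S+2-\sigma\}$. Let $m=1$ on $[0,S+1]$ and $m=(1-\frac c2)\chi$ on $]S+1,S+2]$. Our functional is
\begin{equation}\label{E}
E(\gamma)\doteq\int_0^{S+2}\Big[\chi\,(\xi_\sigma-1)+m\Big(\rho-\frac{\rho^2}2\Big)\Big]\,d\sigma .
\end{equation}
Roughly speaking, it is the length of $\gamma$, minus the length of $g$, plus the area between the two curves.

\begin{lemma}\label{l:E}
\begin{itemize}
\item[(i)] Every configuration as in \eqref{near} satisfies
\begin{equation}\label{Elow}
E\ge\int_0^{S+1}\Big[\rho-\la g'',U\ra+\frac{1-C\eta}2\,D^2-\frac{\rho^2}2\Big]\,d\sigma .
\end{equation}
\item[(ii)] Assume that, on some time interval, a flexible root satisfies \eqref{near}, and $|\gamma_{ss}|\le1-c$ for $s\ge S$. Then $E$ is locally Lipschitz in time on this interval, and a.e.
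\begin{equation}\label{mono}
\dot E\ge\ve\|\omega\|^2,\qquad\qquad\Big|\frac d{dt}\int_0^{S+2}\Big(\rho-\frac{\rho^2}2\Big)d\sigma\Big|\le r .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
{\bf 1.} By \eqref{geom}, $\xi_\sigma\ge j+\frac12(1-C\eta)D^2$. This gives the integrand in \eqref{Elow} on $[0,S+1]$. On $]S+1,S+2]$ we have $\xi_\sigma-1\ge-(1-c)\rho$, so the integrand in \eqref{E} is nonnegative as soon as $\rho\le c$. This proves (i).

\step2 Along a flexible root, $\xi$ and $U$ are locally Lipschitz in $t$. The vector $U_t=\bb+(a+\xi_t)\bk$ is perpendicular to $g'$; here $a,\bb,\bk$ are evaluated at $s=\xi$. Hence
$$|a+\xi_t|\le|\bb|\,|\tan\beta|,\qquad\quad|U_t|\le\frac{|\bb|}{\cos\beta}=\frac{|\bb|\,\xi_\sigma}j\,.$$
Since $j\ge1-\rho$, it follows that
\begin{equation}\label{area}
\big|\partial_t(\rho-\rho^2/2)\big|\le|\bb|\,\xi_\sigma .
\end{equation}
Together with \eqref{N2}, this yields the second inequality in \eqref{mono}.

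\step3 Integrating by parts, $\int_0^{S+2}\chi(\xi_\sigma-1)\,d\sigma=\int_{S+1}^{S+2}(\xi-\sigma)\,d\sigma$. For $\sigma\ge S+1$ we have $\xi\ge S$, and \eqref{ar} gives
$$\xi_t~\ge~-a-|\bb|\,|\tan\beta|~\ge~r-(1-c)\int_\xi^t|\bb|\,ds-C\eta\,|\bb|\,\xi_\sigma .$$
Integrate this over $[S+1,S+2]$ and use \eqref{area}. The result is $\dot E\ge r-\int_0^tA(s)\,|\bb|\,ds$, where
$$A(s)=\begin{cases}1&\hbox{if }s\le\xi(S+1),\\ (1-c)(1-\chi(\sigma))+(1-\frac c2)\chi(\sigma)+C\eta\quad&\hbox{if }s=\xi(\sigma),\ S+1<\sigma<S+2,\\ 1-c&\hbox{if }s\ge\xi(S+2).\end{cases}$$
For $\eta_0$ small we have $A\le1$, and \eqref{N2} completes the proof.
\end{proof}

\subsection{A half-turn is needed to come to rest}

\begin{definition}\label{d:tame}
A flexible root, defined for all $t\ge t_0$, is \emph{tame} if there exist $K,S>0$ and $c\in\,]0,1[$ such that, for all $t$,
$$\int_0^t|\gamma_{ss}(t,s)|^2\,ds\le K^2,\qquad\qquad\alpha\,|\gamma_{ss}(t,s)|\le1-c\quad\hbox{for a.e. }s\in[S,t].$$
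The integral on the left is the \emph{bending energy}. A \emph{half-turn} is an open $C^2$ arc of length $\pi\alpha$ with curvature identically equal to $1/\alpha$.
\end{definition}

The constants $K$ and $S$ may be arbitrarily large, and no pointwise bound on the curvature is required on $[0,S]$.

\begin{theorem}\label{t:half}
Let $h$ be constant and let $\gamma$ be a tame flexible root, with any control. Then $\int_{t_0}^\infty r\,dt<\infty$. As $t\to\infty$, the curves $\gamma(t,\cdot)$ converge, in $C^1$ on bounded intervals, to a curve $g$ with $|g''|\le1/\alpha$. If $\gamma$ is overloaded at some time, then $g$ contains a half-turn.
\end{theorem}

\begin{proof}
{\bf 1.} We first show that $r$ is integrable. By \eqref{ar} and \eqref{N2},
\begin{equation}\label{tail}
\int_S^t|a_s|\,ds\le(1-c)\,r,\qquad\qquad|a(t,s)|\le2r\quad\hbox{for }s\ge S.
\end{equation}
Choose a smooth $\Psi:\R^3\to[0,1]$, equal to $1$ for $|x|\le S$ and vanishing outside some ball $B_R$, such that $|\nabla\Psi|\le c/3$. For a large integer $\ell$, let $w(s)$ equal $1$ on $[0,S]$, decrease linearly to $0$ on $[S,S+\ell^3]$, and vanish afterwards. For $t>S+\ell^3$ consider the bounded function
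$$H(t)=\int_0^tw(s)\,\Psi(\gamma(t,s))\,ds.$$
Notice that $w\,\Psi(\gamma)=1$ for $s\le S$. Using $\gamma_t=a\bk+\bb$ and integrating by parts, we obtain
\begin{align*}
\dot H&=r+\int_S^ta_s\big(1-w\Psi(\gamma)\big)\,ds+\int_0^tw\,\la\nabla\Psi(\gamma),\bb\ra\,ds-\int_S^ta\,w'\,\Psi(\gamma)\,ds\\
&\ge\frac{2c}3\,r-\frac{2r}{\ell^3}\,\mathrm{meas}\big\{s\in[S,S+\ell^3]\,;\ \gamma(t,s)\in B_R\big\}.
\end{align*}
Split $[S,S+\ell^3]$ into $\ell^2$ intervals of length $\ell$. An interval where $\int|\gamma_{ss}|\,ds>1$ carries bending energy larger than $1/\ell$, so there are at most $K^2\ell$ of these. On each of the other intervals the tangent stays within an angle $1$ of a fixed vector, so the curve has length at most $4R$ inside $B_R$. The above measure is thus at most $(K^2+4R)\ell^2$. For $\ell$ large we get $\dot H\ge cr/3$, and therefore $\int r\,dt<\infty$.

\step2 Choose $t_n\to\infty$ with $t_nr(t_n)\to0$. For $n$ large we have $\lambda(t_n)=1$, while $\sqrt{t_n}\,\|\omega(t_n)\|\to0$ by \eqref{N2}. Along a subsequence, $\gamma(t_n,\cdot)$ converges to a curve $g$, in $C^1$ on bounded intervals. By Lemma~\ref{l:thrust}, the fields $Q(t_n,\cdot)$ converge locally uniformly to $g'$. Since they have Lipschitz constant $1$, we obtain $|g''|\le1$. By tameness, $g$ satisfies all conditions in \eqref{g}.

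\step3 We claim that the whole family converges to $g$. By \eqref{tail} and \eqref{N2}, the integral of $|\gamma_t|$ over any unit interval in $[S,t]$ is at most $3r$. Hence $\gamma(t,\cdot)$ converges in $L^1_{loc}([S,\infty[)$. The limit is $g$, and the bound on the bending energy gives local $C^1$ convergence on $[S,\infty[\,$.

Suppose that convergence fails on $[0,S+3]$. Then, for some $\eta\in\,]0,\eta_0]$ and all large $n$, there is a first time $t_n'>t_n$ at which the distance in \eqref{near} equals $\eta$. The second inequality in \eqref{mono}, integrated over $[t_n,t_n']$, shows that $\|\rho(t_n')\|_{L^1}\to0$.

Let $\hat g$ be a limit of a subsequence of $\gamma(t_n',\cdot)$ in $C^1([0,S+3])$. For this curve $\rho\equiv0$, i.e.\ $\hat g(\xi(\sigma))=g(\sigma)$. Both curves have unit speed and $\xi(0)=0$, so $\hat g=g$ on $[0,S+2]$. We already know that $\hat g=g$ on $[S,S+3]$. This is impossible, because $\hat g$ has distance $\eta$ from $g$.

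\step4 Now let $\gamma$ be overloaded at some time. By Theorem~\ref{t:rigid}(ii) and \eqref{mono}, $E(t)$ is strictly increasing for large $t$. By the previous step, $E(t)\to0$. Therefore
$$E(t)<0\qquad\hbox{for all large }t.$$
In the rest of the proof, norms are taken on $[0,S+1]$. By \eqref{Elow} we have $\|\rho\|>0$, and the functions $V_t=U(t,\cdot)/\|\rho\|$ satisfy
$$\frac2{\|\rho\|}\int_0^{S+1}\big(|V_t|-\la g'',V_t\ra\big)\,d\sigma+(1-o(1))\,\frac{\|D\|^2}{\|\rho\|^2}~\le~1 .$$
Both terms on the left are nonnegative, and $\|\rho\|\to0$. By \eqref{geom} the $V_t$ are bounded in $H^1$. Along a sequence of times they converge uniformly to a function $V$. Setting $\psi=|V|$, we obtain
$$\psi(0)=0,\qquad\|\psi'\|\le1=\|\psi\|,\qquad\la g'',V\ra=|V|\quad\hbox{a.e.}$$
The last identity and \eqref{g} show that $\psi=0$ on $[S,S+1]$, and that $g''=V/|V|$ a.e.\ on the open set $\{\psi>0\}$. On this set $g$ is thus of class $C^2$, with curvature $1$.

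If every component of $\{\psi>0\}$ were shorter than $\pi$, Wirtinger's inequality on each component would give $\|\psi'\|>\|\psi\|$. Hence some component has length at least $\pi$.
\end{proof}

The following consequence makes no a priori assumption on the solution. We set $\bar\gamma''(s)=0$ for $s>t_0$.

\begin{corollary}\label{c:unstable}
Let $h$ be constant and $\bu\equiv0$. Let $\bar\gamma$ be overloaded, and assume that, for some $\delta>0$, one has $\int_I|\bar\gamma''|\,ds\le\pi-\delta$ on every interval $I$ of length $\pi\alpha$. Then every flexible root defined for all $t\ge t_0$ either has unbounded bending energy, or satisfies
$$\sup_{t\ge t_0}\ \operatorname*{ess\,sup}_{s\le t}\Big(|\gamma_{ss}(t,s)|-|\bar\gamma''(s)|\Big)~\ge~\frac\delta{\pi\alpha}\,.$$
\end{corollary}

\begin{proof}
If both alternatives fail, the supremum is at most $\delta'/(\pi\alpha)$ for some $0<\delta'<\delta<\pi$, and the root is tame with $S=t_0$. Its limit satisfies $|g''|\le|\bar\gamma''|+\delta'/(\pi\alpha)$. Hence $\int_I|g''|\,ds<\pi$ on every interval of length $\pi\alpha$, against Theorem~\ref{t:half}.
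\end{proof}

For a quarter circle followed by a straight segment, the lower bound is $1/(2\alpha)$. It depends neither on the hardness nor on how slightly the curvature of the arc exceeds $1/\alpha$.

\section{Construction of relaxing solutions}\label{s:construction}

In this section all curves lie in a fixed plane, with unit normal $\mathbf e_3$. We write $\bn=\mathbf e_3\times\bk$ and $\bk'=\kappa\bn$. If $\mathcal R$ is the reflection across the plane, the cost $J$ is invariant under $\omega\mapsto-\mathcal R\omega$. Its unique minimizer is thus parallel to $\mathbf e_3$, and we regard it as a scalar function.

\begin{theorem}\label{t:sharp}
Let $h$ be constant. Let $g$ be a planar unit speed curve with $g(0)=0$ and with curvature $\kappa_g\in C_c^\infty(]0,\infty[)$. Assume that $0\le\kappa_g\le1/\alpha$, and that $\kappa_g=1/\alpha$ on an interval of length larger than $\pi\alpha$.

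Then there exist $t_0,\nu>0$ with the following property. For every $\delta>0$ one can find an overloaded initial configuration, a control $\bu=\bu(t)$, and a tame planar flexible root such that
$$\|\kappa(t,\cdot)-\kappa_g\|_{H^1([0,t])}+|\bu(t)|~\le~\delta\,e^{-\nu(t-t_0)}\qquad\hbox{for all }t\ge t_0 .$$
\end{theorem}

We shall solve the equations backward in time, from a configuration close to $g$ with $E<0$. As before, $\alpha=1$. Fix $S$ so that $\kappa_g$ is supported in $]0,S[\,$, define $E$ as in \eqref{E} with $c=1/2$, and set $t_0=S+3$. Constants $C$ depend only on $g$ and $\ve$.

\subsection{A lower bound on the bending rate}

The factor $2$ in the next estimate is essential for the construction.

\begin{lemma}\label{l:lower}
Let $y>0$ be sufficiently small. Let $\gamma$ be a planar configuration of length $L\ge t_0$, with $\gamma'(0)=g'(0)$, such that
$$\|\kappa-\kappa_g\|\le y,\qquad\|\kappa-\kappa_g\|_{H^1}\le y^{1/4},\qquad E\le0,\qquad\lambda=1.$$
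Then $\ \ve\|\omega\|\ge2|E|/y-Cy^{5/4}$.
\end{lemma}

\begin{proof}
{\bf 1.} Condition \eqref{near} holds with $\eta=Cy$. Let $\sigma(s)$ be the inverse of $\xi$, and set $\zeta(s)=\sigma(s)-s$. Write $U=x\,\bn_g$, where $\bn_g$ is the normal to $g$, and give the angle $\beta$ its sign. We regard $x$ and $\beta$ as functions of $s$ or of $\sigma$, as convenient. Derivatives with respect to $s$ satisfy
\begin{equation}\label{planar}
x'=\sin\beta,\qquad\sigma'=\frac{\cos\beta}{1-\kappa_g(\sigma)x}\,,\qquad\beta'=\kappa-\kappa_g(\sigma)\,\sigma'.
\end{equation}
The functions $x,\beta,\zeta$ are uniformly $O(y)$. Expanding \eqref{planar} on $[0,S+1]$, with $\kappa_g$ now evaluated at $s$, we find
\begin{equation}\label{exp}
\zeta'=\kappa_gx+O(y^2),\qquad x''=(\kappa-\kappa_g)-\kappa_g'\,\zeta-\kappa_g^2\,x+O(y^2).
\end{equation}
In particular $\|x\|_{H^2([0,S+1])}\le Cy$. Moreover $\xi_\sigma=1-\kappa_g(\sigma)x+\beta^2/2+O(y^3)$, so that
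\begin{equation}\label{Eexp}
E=X+\frac12\int_0^{S+2}(\chi\beta^2-mx^2)\,d\sigma+O(y^3),\qquad X\doteq\int_0^{S+2}\big(m|x|-\kappa_g(\sigma)x\big)\,d\sigma .
\end{equation}
The integrand of $X$ is nonnegative. From $E\le0$ we deduce $X\le Cy^2$ and $|E|\le Cy^2$. On the interval $I=[S+\frac13,S+\frac23]$ this gives $\|x\|_{L^1(I)}\le Cy^2$. By the Gagliardo--Nirenberg inequality,
\begin{equation}\label{GN}
\|x\|_{H^1(I)}\le C\|x\|_{L^1(I)}^{2/5}\,\|x\|_{H^2(I)}^{3/5}\le Cy^{7/5}.
\end{equation}

\step2 We test \eqref{N3} with a velocity that pushes $\gamma$ toward $g$. Fix a smooth cutoff $0\le\phi(s)\le1$, equal to $1$ to the left of $I$ and to $0$ to the right of $I$. Define
$$\tilde b=-\phi x,\qquad\tilde a(s)=\int_0^s\kappa\,\tilde b\,ds',\qquad\tilde\bv=\tilde a\,\bk+\tilde b\,\bn .$$
Then $\tilde\bv'=(\tilde b'+\kappa\tilde a)\bn$, and $\tilde\bv(0)=\tilde\bv'(0)=0$. Hence $\tilde\bv$ is generated by
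$$\tilde\omega=\tilde b''+\kappa^2\,\tilde b+\kappa'\,\tilde a .$$
We have $\tilde a=O(y)$ on $[0,L]$, and $\tilde a=-\zeta+O(y^2)$ on $[0,S+1]$. When \eqref{exp} is inserted in $\tilde\omega$, the terms $\kappa_g'\zeta$ and $\kappa_g^2x$ therefore cancel. Up to an error of $L^2$ norm $O(y^2)$, we are left with
$$\tilde\omega=-\phi\,(\kappa-\kappa_g)-2\phi'x'-\phi''x+(\kappa'-\kappa_g')\,\tilde a .$$
By \eqref{GN} and the assumptions on $\kappa$,
\begin{equation}\label{testnorm}
\|\tilde\omega\|\le y+Cy^{5/4}.
\end{equation}

\step3 By \eqref{planar}, an integration by parts, and \eqref{GN},
\begin{align*}
\tilde r=\int\phi\,\kappa x\,ds&=\int\kappa_g(\sigma)x\,d\sigma-\int\phi\,\beta\sin\beta\,ds-\int\phi'\beta x\,ds\\
&\ge\int\kappa_g(\sigma)x\,d\sigma-\int\chi\beta^2\,d\sigma-Cy^{14/5}.
\end{align*}
Next, $\int\kappa_g(\sigma)\,x|x|\,d\sigma=\int mx^2\,d\sigma+O(yX)$. Since $\phi(s)\le m(\sigma(s))$, it follows that
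$$\|\tilde b\|_{L^1}\le\int m|x|\,\xi_\sigma\,d\sigma=\int m|x|\,d\sigma-\int mx^2\,d\sigma+O(y^3).$$
Subtracting, and recalling \eqref{Eexp}, we obtain
$$\tilde r-\|\tilde b\|_{L^1}\ge-2E+X-Cy^{14/5}\ge2|E|-Cy^{14/5}.$$
The conclusion follows from \eqref{N3}, \eqref{testnorm} and the bound $|E|\le Cy^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:sharp}}

We use the following theorem of Browder \cite{Browder}. \emph{Let $\mathcal K$ be a compact convex subset of a Banach space, and let $\Phi:[0,y_0]\times\mathcal K\to\mathcal K$ be continuous. Then the set of pairs $(\theta,\kappa)$ with $\Phi(\theta,\kappa)=\kappa$ has a connected subset which meets both $\{\theta=0\}$ and $\{\theta=y_0\}$.}

\step1 Since $\kappa_g=1$ on an interval longer than $\pi$, there is a smooth $\psi\ge0$, supported inside this interval, with $\|\psi'\|<\|\psi\|$. For small $\theta\ge0$, let $\gamma^\theta$ be the curve $g+\theta\psi\,\bn_g$ parameterized by arc-length, and let $\kappa^\theta$ be its curvature. For this curve $X=0$, and \eqref{Eexp} gives $E(\gamma^\theta)=\frac12\theta^2(\|\psi'\|^2-\|\psi\|^2)+O(\theta^3)$. After multiplying $\psi$ by a small constant, we thus have
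\begin{equation}\label{terminal}
\|\kappa^\theta-\kappa_g\|_{H^1}\le\theta,\qquad E(\gamma^\theta)\le-3\mu_0\,\theta^2
\end{equation}
for some $\mu_0>0$ and all small $\theta$.

\step2 For $\kappa\in L^2(\R_+)$ and $t\ge t_0$, consider the planar configuration of length $t$ with initial tangent $g'(0)$ and curvature $\kappa|_{[0,t]}$. Let $\omega[t,\kappa]$ be its minimizer, extended by zero for $s>t$. Fix a small $y_0>0$. Given $T>t_0$ and $\theta\in[0,y_0]$, consider the equation
\begin{equation}\label{back}
\kappa(t)=\kappa^\theta-\int_t^T\omega[\tau,\kappa(\tau)]\,d\tau,\qquad\kappa\in C([t_0,T];L^2(\R_+)).
\end{equation}
Each solution describes a flexible root with control $\bu(t)=\kappa(t,t)\,\mathbf e_3$. Indeed, the tangent angle $\int_0^{t\wedge s}\kappa(t,\cdot)$ has time derivative $W(t,t\wedge s)+\mathbf 1_{\{t<s\}}\kappa(t,t)$.

The map $(t,\kappa)\mapsto\omega[t,\kappa]$ is continuous. By \eqref{moment} and \eqref{N1}, for $t\le T$ its values are supported in $[0,T]$ and have Lipschitz constant $(1+T)/\ve$. The right hand side of \eqref{back} is therefore a continuous function of $(\theta,\kappa)$ with relatively compact range. Browder's theorem, applied on the closed convex hull of this range, yields a connected set of solutions joining $\theta=0$ with $\theta=y_0$.

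\step3 For each solution define
$$y(t)\doteq\theta+\int_t^T\|\omega(\tau)\|\,d\tau~\ge~\|\kappa(t)-\kappa_g\|.$$
Since $(|\kappa|-1)_+\le|\kappa-\kappa_g|$, the estimate \eqref{calm} gives
\begin{equation}\label{up}
\|\omega(t)\|\le Ct^2y(t).
\end{equation}
If $\theta=0$, Gronwall's inequality implies $y\equiv0$. If $\theta=y_0$, then $T^{10}y(T)>y_0$. By connectedness there is a solution with $\theta>0$ and
\begin{equation}\label{shoot}
\max_{t\in[t_0,T]}t^{10}\,y(t)=y_0 .
\end{equation}
For this solution, \eqref{Wv} and \eqref{up} yield $r\le Cy_0<1$, hence $\lambda=1$. Moreover $\sqrt t\,\|\omega\|\le Ct^{5/2}y\le Cy^{3/4}$. By Lemma~\ref{l:thrust},
\begin{equation}\label{H1}
\|\omega(t)\|_{H^1}\le Cy(t)^{3/8}.
\end{equation}

\step4 Set $\mu(t)=-E(t)/y(t)^2$ and $z(t)=\|\kappa(t)-\kappa_g\|_{H^1(\R_+)}$. We claim that, if $y_0$ is small independently of $T$, then
\begin{equation}\label{boot}
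\mu\ge\mu_0,\qquad z\le y^{1/4}\qquad\hbox{on }[t_0,T].
\end{equation}
By \eqref{terminal}, both inequalities are strict at $t=T$. Let $[t_1,T]$ be the largest interval on which they hold. There $|\kappa|\le1/2$ for $s\ge S$, so Lemmas~\ref{l:E} and~\ref{l:lower} apply. Since $\dot y=-\|\omega\|$, we get
$$\dot\mu=-\frac{\dot E}{y^2}+\frac{2\mu\|\omega\|}y~\le~\frac{\|\omega\|}{y^2}\big(2\mu y-\ve\|\omega\|\big)~\le~-Cy^{-3/4}\,\dot y .$$
Integrating over $[t,T]$ gives $\mu(t)\ge3\mu_0-Cy_0^{1/4}\ge2\mu_0$. Lemma~\ref{l:lower} then yields $\ve\|\omega\|\ge\mu_0y$. Setting $\nu=\mu_0/(4\ve)$, this means
\begin{equation}\label{decay}
\dot y=-\|\omega\|\le-4\nu y .
\end{equation}
From \eqref{H1} and \eqref{decay} we obtain
$$z(t)\le\theta+C\int_t^Ty(\tau)^{3/8}\,d\tau\le Cy(t)^{3/8}\le\tfrac12\,y(t)^{1/4}.$$
Both inequalities in \eqref{boot} are thus strict at $t_1$. By continuity $t_1=t_0$, proving the claim.

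\step5 By \eqref{decay}, $y(t)\le y(t_0)e^{-4\nu(t-t_0)}$. Hence \eqref{shoot} implies $y_0/C\le y(t_0)\le y_0$. In conclusion, for every $T$ we have a solution with
\begin{equation}\label{final}
\|\kappa(t)-\kappa_g\|_{H^1(\R_+)}\le y_0^{1/4}e^{-\nu(t-t_0)},\qquad\quad\|\omega(t_0)\|\ge y_0/C .
\end{equation}
These solutions are uniformly Lipschitz in time with values in $L^2$, by \eqref{N2}. By Ascoli's theorem, along a sequence $T\to\infty$ they converge in $L^2_{loc}$, locally uniformly in $t$. By the continuity of $\omega[\cdot,\cdot]$, the limit satisfies \eqref{final} and
$$\kappa(t)=\kappa(t_0)+\int_{t_0}^t\omega[\tau,\kappa(\tau)]\,d\tau\qquad\hbox{for all }t\ge t_0.$$
It is a flexible root with control $\bu(t)=\kappa(t,t)\,\mathbf e_3$. Since $\kappa_g=0$ for $s\ge S$, the first inequality in \eqref{final} shows that this root is tame, and that $|\bu(t)|\le y_0^{1/4}e^{-\nu(t-t_0)}$. The second inequality and Lemma~\ref{l:safe} show that it is overloaded at time $t_0$. Taking $y_0$ small, depending on $\delta$, completes the proof. \qed

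\begin{remark}
Consider a planar curve $g$ with $\kappa_g\in C_c^\infty(]0,\infty[)$ and $0\le\kappa_g\le1/\alpha$, for which $\{\kappa_g=1/\alpha\}$ is a single interval of length $\Theta\alpha$. By Theorems~\ref{t:half} and~\ref{t:sharp}, $g$ is the limit of a tame overloaded root if $\Theta>\pi$, and is not if $\Theta<\pi$. We have not settled the case $\Theta=\pi$, nor whether the control in Theorem~\ref{t:sharp} can be taken to be zero. The long time behavior of roots which are not tame also remains open.
\end{remark}

\end{document}
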